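# Universal Core Sets: One Small Training Set for a Whole Family of L2-SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Core Vector Machine reduces $m$ training patterns to a core set of size $O(1/\varepsilon)$, but its guarantee holds for one choice of the hyperparameters. We ask how many patterns must be kept so that retraining on them alone meets the same guarantee for *every* choice. Suppose that a normalized kernel and a bounded penalty $C$ depend smoothly on $p$ parameters in a bounded convex domain. We show that $\varepsilon^{-\max\{p,\,1+p/2\}}$ patterns with fixed weights suffice, up to factors polylogarithmic in $m/\varepsilon$. For kernels of polylogarithmic rank, and for the Gaussian kernel on bounded inputs of fixed dimension, the weights and the dependence on $m$ can both be removed. The exponent is optimal in the worst case for every $p$. For the Gaussian kernel it is $3/2$ when $C$ varies and $2$ when the width also varies. For mixtures of $p+1\ge3$ kernels it is $p$. The upper bounds are existence results based on a fixed point, and we do not give a polynomial-time construction.

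**Keywords:** kernel methods, core set, minimum enclosing ball, model selection, solution path

## 1. Introduction

Tsang et al. (2005) showed that the L2-SVM is a minimum enclosing ball (MEB) problem. Their Core Vector Machine (CVM) applies the algorithm of Bădoiu and Clarkson (2008) to select $O(1/\varepsilon)$ patterns. The SVM trained on these patterns satisfies the Karush-Kuhn-Tucker (KKT) conditions of the full problem to within $O(\varepsilon)$.

However, the ball lives in a feature space that depends on the penalty $C$ and on the kernel parameters. These are usually tuned, and each setting has its own core set. It is thus natural to ask whether one small set can be chosen *before* the hyperparameters. We call such a set a *universal core set*.

Work on approximate solution paths (Giesen et al., 2010, 2012; Blechschmidt et al., 2015) suggests a guess. With $p$ hyperparameters, about $\varepsilon^{-p/2}$ solutions should track the optimal objective. Each needs $1/\varepsilon$ patterns, giving $\varepsilon^{-1-p/2}$ in total. But a union of core sets need not be a core set. Extra patterns can move the center of the ball by order $\sqrt\varepsilon$ and uncover other patterns, so a repair at one setting can spoil another.

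In this paper, we show that the guess is correct for $p\le2$ and false for $p\ge3$. For smooth families with bounded $C$, and allowing fixed weights on the retained patterns, the optimal worst-case size is $\varepsilon^{-e(p)}$ up to logarithmic factors, where

$$e(p)=\max\{p,\;1+p/2\}.$$

Starting from the usual core set at $p=0$, the exponents are $1,\frac32,2,3,4,\ldots$ For low-rank kernels and Gaussian kernels on bounded inputs of fixed dimension, plain subsets achieve these exponents.

The upper bound has two ingredients. First, a fixed point gives weights under which each retained pattern has noticeable slack at some setting, while no discarded pattern has large slack at any setting. Second, an energy estimate shows that few patterns can ever have noticeable slack. In this count, broad peaks of the slack dominate when $p<2$, and narrow peaks dominate when $p>2$.

Section 2 defines the problem and states the results. Section 3 studies the sensitivity of the L2-SVM, and Section 4 constructs universal core sets. Related work is discussed in Section 5. Section 6 gives data sets that prove the lower bounds, and Section 7 concludes.

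## 2. The Universal Core Set Problem

Let $\{(\mathbf x_i,y_i)\}_{i=1}^m$ be a training set containing both labels $y_i=\pm1$. Let $k$ be a kernel with feature map $\varphi$ and $k(\mathbf x,\mathbf x)=1$. Given nonzero weights $\omega\in[0,1]^m$, the weighted L2-SVM is

$$\min\ \|\mathbf w\|^2+b^2-2\rho+C\sum_i\omega_i\xi_i^2\ :\ \ y_if(\mathbf x_i)\ge\rho-\xi_i,\tag{1}$$

where $f(\mathbf x)=\mathbf w'\varphi(\mathbf x)+b$. Patterns of weight zero play no role. Weights in $\{0,1\}$ give the L2-SVM of Tsang et al. (2005) on a subset. The dual is

$$\min_\alpha\ \sum_{i,j}\alpha_i\alpha_jy_iy_j\big(k(\mathbf x_i,\mathbf x_j)+1\big)+\frac1C\sum_{\omega_i>0}\frac{\alpha_i^2}{\omega_i},\tag{2}$$

over probability vectors $\alpha$ supported on $\{i:\omega_i>0\}$. Its optimal value is $\rho$, and $\alpha_i=C\omega_i\xi_i$.

Write $\tilde\kappa=2+1/C$, and let $0<\varepsilon\le1/8$. We call $\omega$ a *weighted $\varepsilon$-core set* if the solution of (1) satisfies the loose KKT condition

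$$y_if(\mathbf x_i)\ge\rho-\varepsilon\tilde\kappa\quad\text{whenever }\omega_i<1.\tag{3}$$

Its *size* is the number of nonzero weights. It is *unweighted* if $\omega\in\{0,1\}^m$.

To relate (3) to the MEB, let $\tilde\varphi_i=[y_i\varphi(\mathbf x_i);\,y_i;\,\mathbf e_i/\sqrt C]$, with Gram matrix $\tilde{\mathbf K}$. Put $\mathbf c=\sum_i\alpha_i\tilde\varphi_i$ and $R^2=\tilde\kappa-\alpha'\tilde{\mathbf K}\alpha$. By weak duality, $R$ is at most the radius of the MEB. We have $\rho\ge\alpha'\tilde{\mathbf K}\alpha$ from (2), and $(\tilde{\mathbf K}\alpha)_i\ge\rho-\varepsilon\tilde\kappa$ for all $i$ from (1) and (3). Hence

$$\|\mathbf c-\tilde\varphi_i\|^2\le R^2+2\varepsilon\tilde\kappa\ \text{ for all }i,\qquad \alpha'\tilde{\mathbf K}\alpha\le\min_{\bar\alpha}\bar\alpha'\tilde{\mathbf K}\bar\alpha+2\varepsilon\tilde\kappa,\tag{4}$$

where $\bar\alpha$ ranges over all probability vectors. Two patterns with opposite labels show that the squared radius of the MEB is at least $\tilde\kappa/2$. Thus (4) gives a $(1+O(\varepsilon))$-approximation of the MEB. For unweighted sets, (3) is equivalent to the CVM termination test up to a constant factor in $\varepsilon$.

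Now let $C$ and $k$ depend on $\theta\in\Theta$, where $\Theta\subset\mathbb R^p$ is bounded and convex. The family is *smooth* if

1. $0<C_\theta\le C_{\max}$; and
2. $C_\theta$ and all $k_\theta(\mathbf x_i,\mathbf x_j)$ are twice continuously differentiable in $\theta$, with first and second derivatives bounded by $L$.

Examples include varying $C$, varying the coefficients in a convex combination of normalized kernels, and varying the width of $\exp(-\|\mathbf x-\bar{\mathbf x}\|^2/\beta)$ over an interval $[\beta_1,\beta_2]$ with $\beta_1>0$. In each case, $L$ is independent of the data. Constants in the upper bounds may depend on $p$, $\Theta$, $L$ and $C_{\max}$.

A core set is *universal* if the same $\omega$ satisfies (3) for every $\theta\in\Theta$.

Finally, let $H(r)$ be the logarithm of the number of $\ell_\infty$-balls of radius $r$ needed to cover $\{(\mathbf h'\varphi_\theta(\mathbf x_i))_{i=1}^m:\|\mathbf h\|\le1\}$, maximized over $\theta$.

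**Theorem 1.** *For every smooth family and every training set, there exist*

*(a) a weighted universal $\varepsilon$-core set of size $O\big(\varepsilon^{-e(p)}\log^3(1/\varepsilon)\log^2m\big)$;*

*(b) an unweighted universal $\varepsilon$-core set of size $O\big((\bar H/\varepsilon)^{e(p)}\log^3(\bar H/\varepsilon)\big)$, where $\bar H=H(c_0\varepsilon)+\log(1/\varepsilon)$ and $c_0>0$ depends only on $C_{\max}$.*

Kernels of rank $d$ have $H(r)=O(d\log(1/r))$. For the Gaussian kernel on a fixed bounded region of $\mathbb R^d$ with $\beta\ge\beta_1$, truncate the Taylor features of $\exp(2\mathbf x'\bar{\mathbf x}/\beta)$ at degree $O(\log(1/r))$. The discarded part has norm at most $r/2$, so $H(r)=O(\log^{d+1}(1/r))$. In both cases, for fixed $d$, (b) gives size $\varepsilon^{-e(p)}\operatorname{polylog}(1/\varepsilon)$, independent of $m$.

**Theorem 2.** *For all sufficiently small $\varepsilon$, the following lower bounds hold on training sets of size polynomial in $1/\varepsilon$, even for weighted core sets.*

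*(a) Fix $0<C_1<C_2$ and $0<\beta_1<\beta_2$. For the Gaussian kernel, there is a training set in a fixed bounded region of $\mathbb R^3$ whose universal $\varepsilon$-core sets have size $\Omega(\varepsilon^{-3/2})$ over $[C_1,C_2]\times\{\beta_2\}$, and size $\Omega(\varepsilon^{-2})$ over $[C_1,C_2]\times[\beta_1,\beta_2]$.*

*(b) Fix $p\ge1$ and $C>0$. There are a training set and normalized kernels $k_0,\ldots,k_p$ of rank $O(\log(1/\varepsilon))$ such that every universal $\varepsilon$-core set for*

$$k_\theta=\frac{k_0+\sum_j\theta_jk_j}{1+\sum_j\theta_j},\qquad\theta\in[\tfrac12,3]^p,$$

*has size at least $\varepsilon^{-p}/\operatorname{polylog}(1/\varepsilon)$.*

## 3. Sensitivity of the L2-SVM

### 3.1 A Normalized Form

Let $\lambda=1/(1+2C)$, so that $\lambda_0\le\lambda<1$ with $\lambda_0=1/(1+2C_{\max})$. Define

$$\psi_i=\big[\,1;\ y_i\varphi(\mathbf x_i)/\sqrt{\tilde\kappa};\ y_i/\sqrt{\tilde\kappa}\,\big],$$

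with Gram matrix $\mathbf B$. Then $\|\psi_i\|^2\le2$ and $\mathbf B\succeq\mathbf{11}'$. Let $\mathbf v$ minimize

$$P_\omega(\mathbf v)=\|\mathbf v\|^2+\frac1\lambda\sum_i\omega_i(1-\mathbf v'\psi_i)_+^2.$$

For every pattern, including those of weight zero, define its *slack* $s_i=1-\mathbf v'\psi_i$ and its *pull* $u_i=(s_i)_+/\lambda$. Stationarity gives

$$\mathbf v=\sum_i\mu_i\psi_i,\qquad\mu_i=\omega_iu_i.\tag{5}$$

It follows that $\mu$ satisfies the KKT conditions for maximizing

$$F(\mu,\theta)=2\,\mathbf 1'\mu-\mu'\mathbf B\mu-\lambda\sum_{\omega_i>0}\mu_i^2/\omega_i$$

over nonnegative vectors supported on $\{i:\omega_i>0\}$. These conditions give $\mathbf 1'\mu=\|\mathbf v\|^2+\lambda\sum_i\omega_iu_i^2$. As $\|\mathbf v\|\ge\mathbf 1'\mu$, we obtain

$$\sum_i\omega_iu_i\le1,\qquad\lambda\sum_i\omega_iu_i^2\le1,\qquad\|\mathbf v\|\le1,\qquad|s_i|\le3.\tag{6}$$

For $\omega\ne\mathbf 0$, optimizing the scale of $\mu$ turns $F$ into (2). Hence $\mu=\alpha/(1+\rho/\tilde\kappa)$ and

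$$s_i=\frac{\rho-y_if(\mathbf x_i)}{\tilde\kappa+\rho}.$$

If $s_i\le\varepsilon/3$, then $\rho\le2\tilde\kappa$ because $|f|\le\tilde\kappa$, and pattern $i$ satisfies (3). It therefore suffices to ensure that

$$u_i(\theta)\le\varepsilon/3\quad\text{for all }\theta\in\Theta\text{ and all }i\text{ with }\omega_i<1.\tag{7}$$

Note that (7) excludes $\omega=\mathbf 0$, for which every pull exceeds one.

### 3.2 Changing the Hyperparameters

We measure the movement of the solution after a change of coordinates in the style of Minty (1962).

**Lemma 3.** *There is a constant $c_1$ such that, for every $\omega$, some map $\gamma:\Theta\to\mathbb R^p$ with $\|\gamma\|\le c_1$ has the following property. For all $\theta,\vartheta\in\Theta$ and all $i$, with $D=\|\gamma(\theta)-\gamma(\vartheta)\|$,*

$$\sum_j\omega_j\big(u_j(\theta)-u_j(\vartheta)\big)^2\le c_1D^2,\tag{8}$$

$$|u_i(\theta)-u_i(\vartheta)|\le c_1\min\{D,\ \|\theta-\vartheta\|^{1/2}\}.\tag{9}$$

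*Proof.* Let $\mu$ and $\nu$ maximize $F$ at $\theta$ and $\vartheta$, respectively. By (6) and smoothness, the gradients and Hessians of $F(\mu,\cdot)$ and $F(\nu,\cdot)$ are bounded by a constant $L_1$. Put

$$E=(\mu-\nu)'\mathbf B(\theta)(\mu-\nu)+\lambda(\theta)\sum_j\omega_j\big(u_j(\theta)-u_j(\vartheta)\big)^2.$$

Optimality gives $E\le F(\mu,\theta)-F(\nu,\theta)$ and $0\le F(\nu,\vartheta)-F(\mu,\vartheta)$. Adding these,

$$E\le[F(\mu,\theta)-F(\mu,\vartheta)]+[F(\nu,\vartheta)-F(\nu,\theta)].$$

In particular, $E\le2L_1\|\theta-\vartheta\|$.

Define $\gamma(\theta)=(L_1+1)\theta+\nabla_\theta F(\mu,\theta)$, where the derivative holds $\mu$ fixed. Expanding the first bracket about $\theta$ and the second about $\vartheta$ gives

$$E+\|\theta-\vartheta\|^2\le\big(\gamma(\theta)-\gamma(\vartheta)\big)'(\theta-\vartheta)\le D\|\theta-\vartheta\|.$$

Thus $\|\theta-\vartheta\|\le D$ and $E\le D^2$, which proves (8). Since $s_i=1-(\mathbf B\mu)_i$, the Cauchy-Schwarz inequality gives

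$$|s_i(\theta)-s_i(\vartheta)|\le\sqrt{2E}+O(\|\theta-\vartheta\|).$$

Now (9) follows because $|s_i|\le3$ and $1/\lambda$ is bounded and Lipschitz. ∎

### 3.3 Changing the Weights

For the weights, the convenient coordinates are their square roots.

**Lemma 4.** *Fix $\theta$. Let the weights $a_i^2$ and $\bar a_i^2$, with $a_i,\bar a_i\in[0,1]$, produce pulls $u_i$ and $\bar u_i$. Then, for every $j$,*

$$|u_j-\bar u_j|^2\le\frac2{\lambda_0}\sum_i(a_i-\bar a_i)^2u_i\bar u_i.$$

*Proof.* By (5),

$$\|\mathbf v-\bar{\mathbf v}\|^2=\sum_i(a_i^2u_i-\bar a_i^2\bar u_i)(\bar s_i-s_i).$$

If $s_i\le0$ or $\bar s_i\le0$, the $i$th term is nonpositive. Otherwise, it equals

$$\lambda\big[(a_i-\bar a_i)^2u_i\bar u_i-(a_iu_i-\bar a_i\bar u_i)^2\big].$$

Drop the last square and use $|u_j-\bar u_j|\le\sqrt2\,\|\mathbf v-\bar{\mathbf v}\|/\lambda$. ∎

## 4. Constructing Universal Core Sets

Fix an $(\varepsilon/(6c_1))^2$-net $\Gamma\subset\Theta$ of size $O(\varepsilon^{-2p})$. Let $U_i=\max_{\theta\in\Gamma}u_i(\theta)$ be the *peak pull* of pattern $i$. By (7) and (9), $\omega$ is a universal $\varepsilon$-core set as soon as

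$$U_i\le\varepsilon/6\quad\text{whenever }\omega_i<1.\tag{10}$$

For $0<\eta\le\varepsilon/6$, call $\omega$ *$\eta$-balanced* if

$$U_i\le\eta\ \text{ whenever }\omega_i<1,\qquad U_i\ge\eta/3\ \text{ whenever }\omega_i>0.$$

Balanced weights satisfy (10). The construction has three steps:

1. Show that balanced weights have a small sum.
2. Find balanced weights whose support is not much larger than this bound on the sum.
3. If an unweighted set is wanted, keep each pattern with probability $\omega_i$.

### 4.1 Bounding the Total Weight

**Lemma 5.** *Every $\eta$-balanced $\omega$ has $\sum_i\omega_i\le N_\eta$, where $N_\eta=O(\eta^{-e(p)}\log^3(1/\eta))$.*

*Proof.* Equip $\Theta$ with the distance $D$ of Lemma 3. Put $\ell_j=2^{-j}\sqrt\eta$, and let $J$ be the least positive integer with $c_1\ell_J\le\eta/9$. Then $J=O(\log(1/\eta))$. As $\gamma$ has bounded range in $\mathbb R^p$, there are $\ell_j$-nets $\mathcal N_j\subset\Theta$ of size $O(\ell_j^{-p})$. For $j\ge1$, link each point of $\mathcal N_j$ to a point of $\mathcal N_{j-1}$ within distance $\ell_{j-1}$.

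Suppose $\omega_i>0$. By (9), $u_i\ge2\eta/9$ at some point of $\mathcal N_J$. Follow the links from this point to $\mathcal N_0$. Either $u_i\ge\eta/9$ at the end, or $u_i$ changes by at least $\eta/(9J)$ along some link.

By (6), each point of $\mathcal N_0$ accounts for weight at most $9/\eta$. By (8), each link at level $j$ accounts for weight at most $c_1\ell_{j-1}^2(9J/\eta)^2$. Hence

$$\sum_i\omega_i=O\Big(\eta^{-1-p/2}+\frac{J^2}{\eta^2}\sum_{j=1}^J\ell_j^{\,2-p}\Big).$$

For $p\le2$, each term of the last sum is at most $\eta^{1-p/2}$. For $p\ge2$, each is $O(\eta^{2-p})$. ∎

### 4.2 Finding Balanced Weights with Small Support

Brouwer's theorem directly gives balanced weights, but these may be spread thinly over all $m$ patterns. We therefore add a little noise, and balance the *expected* peak pulls.

**Lemma 6.** *There is an $\eta$-balanced $\omega$ with $O(N_\eta\log^2m)$ nonzero entries.*

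*Proof.* Let $q=\lceil\ln m\rceil+2$ and $\sigma=\sqrt{\lambda_0/q}/72$. Write $[\cdot]_a^b$ for clipping to $[a,b]$. For $\mathbf h\in[-1,2]^m$ and a standard Gaussian vector $\mathbf g$, set

$$a_i=\big[\,h_i+[\sigma g_i]_{-1}^{1}\,\big]_0^1,\qquad\omega_i=a_i^2.$$

Thus $h_i=2$ forces $\omega_i=1$, and $h_i=-1$ forces $\omega_i=0$.

*The fixed point.* By Lemma 4 and (6), each $U_i$ is bounded and Lipschitz in $(\mathbf h,\mathbf g)$. The map $h_i\mapsto[h_i+\mathbb EU_i-2\eta/3]_{-1}^2$ is therefore continuous and has a fixed point. There,

$$\mathbb EU_i\le2\eta/3\ \text{ if }h_i<2,\qquad\mathbb EU_i\ge2\eta/3\ \text{ if }h_i>-1.$$

So $\omega$ is $\eta$-balanced whenever $Z=\max_j|U_j-\mathbb EU_j|$ is at most $\eta/3$.

*Concentration.* Let $M=\max\{U_i:h_i<2\}$, taken as zero if there is no such $i$. Then $M\le2\eta/3+Z$. Coordinates with $h_i=2$ do not depend on $\mathbf g$, so Lemma 4 gives, almost everywhere,

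$$\|\nabla_{\mathbf g}U_j\|\le\sigma\sqrt{2/\lambda_0}\,M.$$

We use the Gaussian moment inequality of Maurey and Pisier (Pisier, 1986): for Lipschitz $G$ and $q\ge2$,

$$\|G-\mathbb EG\|_{L^q}\le2\sqrt q\,\big\|\,\|\nabla G\|\,\big\|_{L^q}.$$

Taking a maximum over $m$ indices costs a factor $m^{1/q}\le e$. Hence

$$\|Z\|_{L^q}\le8\sigma\sqrt{q/\lambda_0}\,\|M\|_{L^q}\le\tfrac19\big(2\eta/3+\|Z\|_{L^q}\big).$$

This gives $\|Z\|_{L^q}\le\eta/12$, so $\omega$ is balanced with probability at least $3/4$.

*The support.* Let $\bar\Phi$ be the Gaussian upper tail, and put $t=-h_i/\sigma$ and $\Delta=1/\sqrt{2q}$. We always have $\Pr(\omega_i>0)\le2\bar\Phi(t)$. If $t\ge\sqrt{2q}$, this is at most $1/m$.

Otherwise, $h_i+1\ge1/2$, and $g_i>t+\Delta$ implies $a_i\ge\sigma\Delta$. The Gaussian hazard rate at $x$ is at most $x_++1$, so $\bar\Phi(t+\Delta)\ge e^{-3}\bar\Phi(t)$. In both cases,

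$$\Pr(\omega_i>0)\le\frac1m+\frac{2e^3}{\sigma^2\Delta^2}\,\mathbb E\omega_i=\frac1m+O(q^2)\,\mathbb E\omega_i.$$

The sum $S=\sum_i\omega_i$ has independent terms in $[0,1]$, so its variance is at most $\mathbb ES$. By Lemma 5, $\Pr(S\le N_\eta)\ge3/4$. Chebyshev's inequality then gives $\mathbb ES\le\max\{2N_\eta,6\}$.

The expected size of the support is thus $O(q^2N_\eta)$. With probability at least $1/2$, the size is at most twice its expectation. Some outcome has this property and is also balanced. ∎

Taking $\eta=\varepsilon/6$ proves Theorem 1(a).

### 4.3 Removing the Weights

Let $H_\psi$ be defined like $H$, with $\psi_i$ in place of $\varphi(\mathbf x_i)$. The two additional coordinates give $H_\psi(r)\le H(r/3)+O(\log(1/r))$.

**Lemma 7.** *Fix $\theta$, and suppose that $u_i\le\eta$ whenever $\omega_i<1$. Let the $X_i\in\{0,1\}$ be independent with means $\omega_i$, and let $\mathbf v_X$ minimize $P_X$. For $\eta\le r\le1$,*

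$$\Pr\big(\|\mathbf v_X-\mathbf v\|\ge r\big)\le2\exp\Big(H_\psi(r/30)-\frac r{36\eta}\Big).$$

*Proof.* By convexity, it suffices to show that $P_X(\mathbf v+\mathbf h)>P_X(\mathbf v)$ for all $\|\mathbf h\|=r$. Put $t_i=-\mathbf h'\psi_i$ and $b_i=\min\{t_i^2,u_i|t_i|\}$. For all real $s,t$,

$$(s+t)_+^2-s_+^2\ge2s_+t+\min\{t^2,s_+|t|\}.$$

Together with (5) and $\lambda\le1$, this yields

$$P_X(\mathbf v+\mathbf h)-P_X(\mathbf v)\ge r^2+Y(\mathbf t),\qquad Y(\mathbf t)=\sum_{\omega_i<1}\big[2(X_i-\omega_i)u_it_i+X_ib_i\big].$$

First fix any $\mathbf t$ with $\|\mathbf t\|_\infty\le2r$. For $\omega_i<1$, the number $d_i=2u_it_i+b_i$ satisfies

$$|d_i|\le6\eta r,\qquad d_i^2\le9u_i^2t_i^2\le18\eta r\,b_i.$$

Let $\chi=1/(18\eta r)$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{-\chi Y(\mathbf t)}\le\exp\Big(\sum_{\omega_i<1}\omega_i(\chi^2d_i^2-\chi b_i)\Big)\le1.$$

Hence $\Pr(Y(\mathbf t)\le-r^2/2)\le e^{-r/(36\eta)}$.

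Next, let $W=\sum_{\omega_i<1}X_iu_i$. By (6), $\mathbb Ee^{W/\eta}\le e^{2/\eta}$, so $\Pr(W>3)\le e^{-1/\eta}$. Each $b_i$ is $2u_i$-Lipschitz in $t_i$. When $W\le3$, the function $Y$ is therefore $14$-Lipschitz in the $\ell_\infty$ norm.

Take a union bound over an $(r^2/30)$-cover of the possible vectors $\mathbf t$. It has at most $\exp H_\psi(r/30)$ members, each with $\ell_\infty$ norm at most $2r$. Outside an event of the stated probability, $Y>-r^2/2-14r^2/30>-r^2$ for every $\mathbf h$. ∎

To prove Theorem 1(b), take

$$r=\frac{\lambda_0\varepsilon}{18},\qquad\eta=\frac r{36\big(H_\psi(r/30)+\ln(8|\Gamma|)\big)},$$

and sample $X$ from an $\eta$-balanced $\omega$. With probability at least $3/4$, we have $\|\mathbf v_X-\mathbf v\|<r$ at every point of $\Gamma$. A pattern with $X_i=0$ has $\omega_i<1$, so its new peak pull is at most $\eta+\sqrt2\,r/\lambda_0\le\varepsilon/6$. Thus $X$ satisfies (10). With probability at least $1/2$, we have $\sum_iX_i\le2N_\eta$. Some outcome has both properties, which completes the proof.

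## 5. Related Work

For fixed hyperparameters, the size $\Theta(1/\varepsilon)$ is well understood (Bădoiu and Clarkson, 2008; Clarkson, 2010). The closest earlier work is that of Giesen et al. (2010). They cover a one-parameter path by $O(1/\varepsilon)$ core sets, each of size $O(1/\varepsilon)$ and each used on its own interval. Giesen et al. (2012) showed that $\Theta(\varepsilon^{-1/2})$ solutions approximate the objective of a concavely parameterized problem. Blechschmidt et al. (2015) treat several parameters, and Ndiaye et al. (2019) treat further losses.

These results count stored solutions. They do not control the solution obtained by retraining on the union of the stored patterns. One can obtain such control by asking for objective accuracy $\varepsilon^2$, which places the center within $O(\varepsilon)$ of the optimum. When only $C$ varies, this gives $O(\varepsilon^{-3})$ patterns, compared with the exponent $3/2$ in Theorem 1.

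Core sets for moving points (Agarwal et al., 2004) are valid at all times, but their size bounds are exponential in the dimension. Here the dimension is at least $m$, because of the coordinates $\mathbf e_i/\sqrt C$. Sampling methods (Tukan et al., 2020; Alishahi et al., 2026) preserve a total loss, and do not bound the violation of each omitted pattern.

Our proofs borrow several ideas. Lemma 5 uses chaining (Dudley, 1967). Sampling from a fixed point resembles the purification of mixed equilibria in Lipschitz games (Azrieli and Shmaya, 2013). Lemma 7 uses curvature to absorb fluctuations, as in offset complexity bounds (Liang et al., 2015). The folding in Section 6.2 is related to that of Ben-Tal and Nemirovski (2001), and to the long exact SVM paths of Gärtner et al. (2012).

## 6. Lower Bounds

### 6.1 Sphere Data

We first prove Theorem 2(a). The positive patterns will lie on a small sphere. At each setting, $\Omega(1/\varepsilon)$ of them are needed near one point, and this point moves with the hyperparameters.

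Write $\tau=1/C$ and $t=1/\beta$. After scaling the inputs, we may assume that $t=T$ corresponds to $\beta_2$ and that the range of $t$ contains $[T,T+1]$, for a large constant $T$. We use only this part of the range.

Place one negative pattern at $(1,0,0)$, two at $(0,1,0)$ and one at $(0,0,2)$. The positive patterns will have the form $a\mathbf n$, with $\|\mathbf n\|=1$ and $a$ a small constant.

*An idealized problem.* Put $\Phi=[\varphi;1]$. Minimize

$$\mathcal J(\pi,\alpha^-)=\Big\|\int\Phi(a\mathbf n)\,d\pi(\mathbf n)-\sum_{j=1}^4\alpha^-_j\Phi(\mathbf x_j)\Big\|^2+\tau\|\alpha^-\|^2$$

over nonnegative measures $\pi$ on the unit sphere and $\alpha^-\in\mathbb R_+^4$, with total mass one. Let $(\pi^*,\alpha^*)$ be a minimizer, with value $\rho^*$ and decision function $f^*$. Strict convexity of the squared norms makes $\alpha^*$ and $f^*$ unique. By compactness, they depend continuously on $(a,\tau,t)$, as does $\nabla f^*$.

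The optimality conditions give $f^*(a\mathbf n)\ge\rho^*$, with equality on the support of $\pi^*$. Expanding the quadratic at the optimum,

$$\mathcal J(\pi,\alpha^-)-\rho^*\ge\tau\|\alpha^--\alpha^*\|^2+2\int\big(f^*(a\mathbf n)-\rho^*\big)\,d\pi.\tag{11}$$

*The moving point.* First take $a=0$. Let $A_1,A_2,A_3$ be the total multipliers at the three negative sites, and let $A$ be their sum. As $T\to\infty$, the objective tends uniformly to

$$(1-A)^2+(1-2A)^2+(1+\tau)(A_1^2+A_3^2)+(1+\tau/2)A_2^2.$$

Its minimizer has $0<A<1$, $A_3=A_1$ and $A_2/A_1=(1+\tau)/(1+\tau/2)$. Moreover,

$$\mathbf d=-\nabla f^*(\mathbf 0)=2t\,(A_1e^{-t},\,A_2e^{-t},\,2A_3e^{-4t}).$$

Hence, uniformly in the hyperparameters,

$$\Big(\ln\frac{d_2}{d_1},\ \ln\frac{d_3}{d_1}\Big)=\Big(\ln\frac{1+\tau}{1+\tau/2},\ \ln2-3t\Big)+o(1).\tag{12}$$

Fix $T$ large, and then take $a>0$ small. The mass of $\pi^*$ is bounded away from zero, and $\nabla f^*$ is uniformly close to $-\mathbf d$ on the ball of radius $a$.

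Let $\mathbf n^*$ minimize $f^*(a\mathbf n)$. The gradient there is normal to the sphere. It points inward, since otherwise $f^*$ would be smaller at the antipode. The Hessian of $f^*$ is bounded independently of $a$, so Taylor's formula gives

$$f^*(a\mathbf n)-\rho^*\ge\big(a\|\mathbf d\|/4-O(a^2)\big)\|\mathbf n-\mathbf n^*\|^2\ge c_2\|\mathbf n-\mathbf n^*\|^2\tag{13}$$

for a constant $c_2>0$. Thus $\mathbf n^*$ is unique and continuous in $(\tau,t)$, and $\pi^*$ is concentrated there. Also, $\mathbf n^*$ is uniformly close to $\mathbf d/\|\mathbf d\|$.

By (12), $\mathbf n^*$ traces a nonconstant curve when only $\tau$ varies. When both parameters vary, (12) and the Poincaré-Miranda theorem show that it covers an open patch of the sphere.

*The finite data set.* Take an $\varepsilon$-net of the unit sphere. For each of its points $\mathbf n$, include $\lceil1/\varepsilon\rceil$ positive patterns at $a\mathbf n$. Spreading $\pi^*$ equally over the copies at the nearest net point shows that the optimal dual objective is at most $\rho^*+O(\varepsilon)$. By (4), the multipliers from any weighted $\varepsilon$-core set satisfy

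$$\alpha'\tilde{\mathbf K}\alpha=\mathcal J+\tau\sum_{y_i=1}\alpha_i^2\le\rho^*+O(\varepsilon).$$

On using (11) and (13),

$$\sum_{y_i=1}\alpha_i=\Omega(1),\qquad\sum_{y_i=1}\alpha_i\|\mathbf n_i-\mathbf n^*\|^2=O(\varepsilon),\qquad\sum_{y_i=1}\alpha_i^2=O(\varepsilon).$$

The first two bounds place mass $\Omega(1)$ in a cap of radius $O(\sqrt\varepsilon)$ about $\mathbf n^*$. By the third bound and the Cauchy-Schwarz inequality, this cap contains $\Omega(1/\varepsilon)$ retained patterns.

There are $\Omega(\varepsilon^{-1/2})$ disjoint such caps centered on the curve, and $\Omega(\varepsilon^{-1})$ centered on the patch. This proves Theorem 2(a).

### 6.2 Folded Data

We now prove Theorem 2(b). A few constraints will force the solution to zigzag $2^n$ times along each parameter axis. Each of the $2^{pn}$ resulting cells then needs a pattern of its own.

*One parameter.* Take variables $\bar a,a_0,\ldots,a_n$. Put $t_0=a_0-4n$ and $t_l=a_l-(n-l+1)2^{-l}$ for $1\le l\le n$. Consider

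$$\min\ \frac12\Big(\frac{a_0^2}\theta+\bar a^2+\sum_{l=1}^na_l^2\Big)\ :\quad g_0=a_0+\bar a-8n\ge0,\quad g_l^\pm=t_l\mp(t_{l-1}-2^{-l})\ge0.\tag{14}$$

We claim that every sign pattern $\sigma\in\{\pm1\}^n$ describes the active constraints for some $\theta\in[\frac12,3]$. Put $\delta=2^{-n-1}$, and define

$$t_n=\delta,\qquad t_{l-1}=2^{-l}+\sigma_lt_l,\qquad\bar a=4n-t_0.$$

Downward induction gives $\delta\le t_l\le2^{-l}-\delta$. Thus $g_0=g_l^{\sigma_l}=0$, while $g_l^{-\sigma_l}=2t_l\ge2\delta$.

The multipliers of the active constraints must satisfy

$$\nu_n=a_n,\qquad\nu_l=a_l+\sigma_{l+1}\nu_{l+1}\ \ (1\le l<n),\qquad\nu_0=\bar a,\qquad a_0/\theta=\nu_0-\sigma_1\nu_1.$$

Another downward induction gives $2^{-l}\le\nu_l\le2(n-l+1)2^{-l}$ for $l\ge1$. In particular, $\nu_1\le n$. As $\nu_0\in[3n,4n]$ and $a_0\in[4n,5n]$, the last equation has a solution $\theta\in[\frac45,\frac52]$. This proves the claim.

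*Several parameters.* Take $p$ independent copies of (14), one for each $\theta_j$, and collect all variables in $\mathbf a$. Each $\sigma\in\{\pm1\}^{pn}$ gives a parameter $\theta^\sigma$ and a solution $\mathbf a^\sigma$. Define a *detector*

$$d_\sigma=\sum_{j=1}^p\sum_{l=1}^ng_{j,l}^{\sigma_{j,l}}-\delta.$$

At $\mathbf a^\sigma$, we have $d_\sigma=-\delta$, while every other detector is at least $\delta$.

Let $\mathcal G$ consist of all constraint functions, all detectors and the zero function. For $g\in\mathcal G$, put $\mathbf r_g=[1+\zeta g(\mathbf 0);\nabla g]$, where $\zeta$ is a sufficiently small constant multiple of $1/n$. Since $|g(\mathbf 0)|=O(n)$, the first coordinate lies in $[\frac12,\frac32]$. Also, $\|\mathbf r_g\|^2=O(n)$.

Let $\mathbf D$ be diagonal, with entry $\theta_j^\sigma$ at the variable $a_0$ of copy $j$, and $1$ elsewhere. Consider

$$\min\ \tfrac12\mathbf z'\mathbf D^{-1}\mathbf z\ :\quad\mathbf z'\mathbf r_g\ge c_g\quad\text{for }g\in\mathcal G\setminus\{d_\sigma\}.\tag{15}$$

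If all $c_g=1$, the solution is $\mathbf z^\sigma=[1;\zeta\mathbf a^\sigma]$. Indeed, $\mathbf r_g'\mathbf z^\sigma=1+\zeta g(\mathbf a^\sigma)$. The active constraints from (14) receive multipliers $\zeta\nu_g$, and the zero function receives

$$1-\zeta\sum_g\nu_g(1+\zeta g(\mathbf 0))\ge\tfrac12.$$

Every active multiplier and every inactive slack is at least $\zeta\delta$.

The active equations can be solved for any right-hand side $\mathbf b$. First determine the leading coordinate. Then, in each copy, set the coordinate for $a_0$ to zero and substitute forward. This solution has norm $O(n^{3/2})\|\mathbf b\|$. Hence the active rows are independent, with smallest singular value $\Omega(n^{-3/2})$.

Changing each $c_g$ by $O(n^2\varepsilon)$ therefore changes the equality-constrained solution and its multipliers by $n^{O(1)}\varepsilon$. Choose $n$ with $2^{-n}=\varepsilon\operatorname{polylog}(1/\varepsilon)$, the power of the logarithm being large enough. Then the same constraints remain active, and the solution of (15) satisfies

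$$\mathbf z'\mathbf r_{d_\sigma}\le1-\zeta\delta/2.\tag{16}$$

*The training set.* Split the coordinates into $p+1$ blocks. Block $j\ge1$ holds the variable $a_0$ of copy $j$, and block $0$ holds the rest. Let $M^2=1+\max_g\|\mathbf r_g\|^2=O(n)$. Append one padding coordinate to each block of $\mathbf r_g$, so that the block has norm $M$. Each padding entry has absolute value between $1$ and $M$.

For each $g$, each choice of padding signs and each label $y$, include $2^{pn}$ copies of the pattern with label $y$ and input $y$ times the padded vector. Let $k_j$ be the inner product on padded block $j$, divided by $M^2$. These kernels are normalized and have rank $O(n)$, and $m=O(4^{pn})$.

Suppose that a universal $\varepsilon$-core set has fewer than $2^{pn}$ patterns. Then every pattern has a copy of weight zero, and some detector $d_\sigma$ is not represented at all. Train at $\theta^\sigma$. For a pattern $i$ built from $g$, the normalized margin has the form

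$$\frac{y_if(\mathbf x_i)}\rho=\mathbf z'\mathbf r_g+\sum_{j=1}^{p+2}\chi_j\pi_{ij}.$$

Here the $\pi_{ij}$ are its padding entries and its label. The vector $\mathbf D^{-1}\mathbf z$ is a nonnegative combination of the $\mathbf r_g$ of the support vectors, and $\chi_j$ is a positive multiple of $\sum_i\alpha_i\pi_{ij}$.

The first coordinate of the $\mathbf r_g$ gives $\rho\ge\|\mathbf w\|^2=\Omega(1/n)$. By (3), every normalized margin is thus at least $1-O(n\varepsilon)$. Those of the support vectors are below $1$.

If $\chi_j\ne0$, some support vector has $\chi_j\pi_{ij}>0$. Reversing that sign gives another training pattern, whose margin is below $1-2|\chi_j|$. Hence $|\chi_j|=O(n\varepsilon)$. For some $\varepsilon'=O(n^2\varepsilon)$, it follows that

$$\mathbf z'\mathbf r_g\ge1-\varepsilon'\ \text{ for all }g\in\mathcal G,\qquad\mathbf z'\mathbf r_g\le1+\varepsilon'\ \text{ for the support vectors}.\tag{17}$$

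So $\mathbf z$ satisfies the KKT conditions of (15) with $c_g=\min\{\mathbf z'\mathbf r_g,1+\varepsilon'\}$, and $|c_g-1|\le\varepsilon'$. Then (16) holds, which contradicts (17) by our choice of $n$. The core set must have at least $2^{pn}=\varepsilon^{-p}/\operatorname{polylog}(1/\varepsilon)$ patterns, proving Theorem 2(b).

## 7. Conclusion

A core set for the L2-SVM can be fixed before the hyperparameters are chosen. For smooth $p$-parameter families with bounded $C$, the optimal worst-case size of a weighted universal core set is $\varepsilon^{-\max\{p,1+p/2\}}$, up to factors polylogarithmic in $m/\varepsilon$. For low-rank kernels, and for Gaussian kernels on bounded inputs of fixed dimension, a plain subset of size independent of $m$ suffices. Each of the first two hyperparameters costs a factor $\varepsilon^{-1/2}$, and each further one costs a factor $\varepsilon^{-1}$.

The construction has three limitations. We have no polynomial-time method for finding the fixed point in Section 4.2. The constants grow with $C_{\max}$, so the hard-margin limit is not covered. Finally, for arbitrary kernels our bound uses weights and a factor $\log^2m$, and we do not claim that either can be removed.

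## References

P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *Journal of the ACM*, 51(4), 2004.

M. Alishahi, A. Munteanu, S. Omlor, and J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.

Y. Azrieli and E. Shmaya. Lipschitz games. *Mathematics of Operations Research*, 38(2), 2013.

M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Computational Geometry*, 40(1), 2008. Preliminary version, 2002.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2), 2001.

K. Blechschmidt, J. Giesen, and S. Laue. Tracking approximate solutions of parameterized optimization problems over multi-dimensional (hyper-)parameter domains. In *International Conference on Machine Learning*, 2015.

K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), 2010.

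R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1(3), 1967.

B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1), 2012.

J. Giesen, M. Jaggi, and S. Laue. Approximating parameterized convex optimization problems. In *European Symposium on Algorithms*, 2010.

J. Giesen, J. K. Müller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. In *Advances in Neural Information Processing Systems 25*, 2012.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe grid search with optimal complexity. In *International Conference on Machine Learning*, 2019.

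G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

I. W. Tsang, J. T. Kwok, and P.-M. Cheung. Core vector machines: Fast SVM training on very large data sets. *Journal of Machine Learning Research*, 6, 2005.

M. Tukan, C. Baykal, D. Feldman, and D. Rus. On coresets for support vector machines. arXiv:2002.06469, 2020.
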